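\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathscr F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
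\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Solvability Criteria for Singular Linear-Quadratic Control of
Mean-Field Backward Stochastic Differential Equations with Jumps and
Deterministic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the linear-quadratic (LQ) control problem for a mean-field backward
stochastic differential equation (MF-BSDE) with jumps and bounded
deterministic coefficients. The weights may be indefinite, the control weight
may be singular, and the cost need not be uniformly convex. Firstly, we treat
time-dependent coefficients for which the gain formed with the pseudo-inverse
of the control weight is square integrable. Optimal controls exist for all
terminal times and states, with a uniform bound, if and only if three
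deterministic conditions hold: a condition on the control weight, a range
condition on two linear Lyapunov equations, and regular solvability of two
Riccati equations. Secondly, for constant coefficients and with no further
assumption, we give a necessary and sufficient condition for the existence of
optimal controls for all terminal states on one fixed interval. Thirdly, in
both cases we represent all optimal controls and the value explicitly.
\end{abstract}

\section{Introduction}

Control problems whose dynamics and cost involve expectations of the state and
of the control arise in finance and economics, for instance when a variance is
penalized. If the terminal state is a prescribed random claim, the state
equation is a backward one. Mean-field backward equations were developed by
Buckdahn, Li and Peng \cite{BLP}, and in 2013 Yong \cite{Yong} solved the
forward mean-field LQ problem by means of two Riccati equations.

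In 2001, Lim and Zhou \cite{LZ} solved the backward LQ problem with nonnegative
weights and a uniformly positive control weight. In 2016, Li, Sun and Xiong
\cite{LSX} treated its mean-field version. Tang and Meng \cite{TM} added Poisson
jumps and expressed the optimal control through two Riccati equations, an
MF-BSDE and a forward equation. Random coefficients were later considered, with
definite weights, in \cite{SW,XXY}. In 2021, Sun, Wu and Xiong \cite{SWX}
allowed indefinite weights and constructed the optimal control when the cost is
uniformly convex; see also \cite{SWeX,LYY}. Wang and Zhang \cite{WZ} extended
this to the Brownian mean-field case and gave Riccati conditions for uniform
convexity. For backward systems, uniform convexity forces the control weights
to be uniformly positive \cite[Remark 3.1]{WZ}. These formulas therefore
exclude a control cost as simple as the variance of the control. For a merely
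convex cost, \cite[Theorem 3.2]{SWX} shows that an optimal control exists
exactly when a family of regularized optimal controls is bounded. To our
knowledge, no criterion in terms of the coefficients is available.

Singular forward problems are better understood. For deterministic systems we
refer to Hautus and Silverman \cite{HS}, to Ferrante and Ntogramatzidis
\cite{FN} on the existence of non-impulsive optimal controls, and to
Delgado-T\'ellez and Ibort \cite{DI} on the Hamiltonian constraint algorithm,
whose symplectic point of view we borrow. For stochastic systems, Sun, Li and
Yong \cite{SLY} showed that the Riccati equation with a pseudo-inverse
characterizes closed-loop solvability, which is strictly stronger than the
existence of optimal controls. Zhang, Yang and Meng \cite{ZYM} recently
described the value of degenerate forward problems.

Our aim is to replace the positivity hypothesis in the main theorem of
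\cite{TM}, and the uniform convexity in \cite{SWX,WZ}, by conditions that are
necessary and sufficient. The coefficients are bounded and deterministic. Cross
terms and jumps of infinite activity are allowed. Theorem \ref{thm:main} covers
time-dependent coefficients under the integrability Assumption \ref{ass:2}. It
characterizes the existence of optimal controls for all terminal times and
states with a uniform bound. Theorem \ref{thm:const} covers arbitrary constant
coefficients, and characterizes existence for all terminal states on a single
interval. Both theorems give every optimal control. Neither decides existence
for one particular terminal state when it fails for another.

The key observation is that, if optimal controls exist for all terminal states,
then the martingale part of an optimal state can be prescribed freely near the
terminal time. This forces the optimal state and its adjoint to span an
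invariant family of coisotropic subspaces. The cost-free directions of the
control then generate transformations that can change the cost only through
its initial term.

Section 2 formulates the problem. Section 3 draws the first consequences of the
existence of optimal controls. In Section 4 we study the stochastic Hamilton
system, decouple it by two Riccati equations, and prove the two main theorems.

\section{Notations and Formulation of Problem}

\subsection{Notations}

Fix $0\le t<T$. Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let
$\tilde\mu$ be an independent compensated Poisson random measure with
$\sigma$-finite characteristic measure $\nu$ on a standard Borel space $E$.
Their augmented natural filtration is $\{\F_s\}_{0\le s\le T}$. We use the
following notations.

\begin{itemize}
\item $\hat\nu$ is the measure on $\{1,\dots,d\}\sqcup E$ that counts on the
first part and equals $\nu$ on the second. For a subspace $V$ of a Euclidean
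space, $L^2_\nu(V)=L^2(\hat\nu;V)$, and $H=L^2_\nu(\R^n)$. Matrices act on these
spaces pointwise.

\item $\int Z\,dM=\sum_j\int Z(s,j)\,dW^j(s)+\iint_EZ(s,e)\,\tilde\mu(de,ds)$.
Thus $Z$ collects the Brownian and the jump integrands. Left limits are
understood in stochastic integrands.

\item $L^2(\F_s)$ is the space of square-integrable $\F_s$-measurable random
vectors. $M^2(r,\tau;U)$ is the space of square-integrable predictable
$U$-valued processes on $[r,\tau]$. Both norms are written $\|\cdot\|$.

\item For a random variable or process $x$, we put $x_0=x-\E x$ and $x_1=\E x$.
The index $i$ ranges over $\{0,1\}$. Since $\F_0$ is trivial, we set
$\cI=\{0,1\}$ if $t>0$ and $\cI=\{1\}$ if $t=0$.

\item An \emph{$i$-variable at time $r$} is a real $\zeta\in L^2(\F_r)$ with
$\|\zeta\|=1$ and $\zeta_i=\zeta$. One exists unless $i=r=0$. It satisfies
$\E[\zeta x]=\E[\zeta x_i]$.

\item $R^\dagger$ is the Moore--Penrose inverse of $R$, and $^*$ denotes the
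Hilbert space adjoint. The letter $c$ denotes constants that may change from
line to line.

\item $\omega((y,x),(y',x'))=\ip{x}{y'}-\ip{y}{x'}$ on $\R^{2n}$, and $V^\omega$
is the $\omega$-orthogonal complement of a subspace $V$. We call $V$
\emph{coisotropic} if $V^\omega\subset V$. In that case $\omega$ has rank
$2\dim V-2n$ on $V$, and every larger subspace is coisotropic. For symmetric
$G$, the subspace $\gr G=\{(y,Gy):y\in\R^n\}$ equals its own
$\omega$-complement.
\end{itemize}

\subsection{Formulation of Problem}

For $\tau\in(t,T]$, $\xi\in L^2(\F_\tau)$ and $u\in M^2(t,\tau;\R^m)$, the state
solves the MF-BSDE
\begin{equation}\label{eq:state}
dY=\sum_i(A_iY_i+B_iu_i+C_iZ_i)\,ds+Z\,dM\quad\text{on }[t,\tau],\qquad
Y(\tau)=\xi.
\end{equation}
We call $(u,Y,Z)$ a \emph{trajectory}. Its cost is
\begin{equation}\label{eq:cost}
\begin{split}
J_\tau(\xi;u)=\sum_i\E\Big\{&\ip{G_iY_i(t)}{Y_i(t)}
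+\int_t^\tau\big[\ip{Q_iY_i}{Y_i}+\ip{N_iZ_i}{Z_i}+\ip{R_iu_i}{u_i}\\
&+2\ip{L_iY_i}{Z_i}+2\ip{S_iY_i}{u_i}+2\ip{K_iZ_i}{u_i}\big]ds\Big\},
\end{split}
\end{equation}
and $J=J_T$. Here $C_i(s):H\to\R^n$, $N_i(s):H\to H$, $L_i(s):\R^n\to H$ and
$K_i(s):H\to\R^m$ are linear operators. The other coefficients are matrices.

To obtain the model of \cite{TM}, take $L_i=S_i=K_i=0$, $A_0=A$,
$A_1=A+\bar A$, and likewise for the other coefficients. Our $C_0$ combines the
$C,D$ of that paper, our $N_0$ combines its $N_1,N_2$, and our $R_0$ is its
$N_3$.

\begin{pro}\label{pro}
Given $\xi\in L^2(\F_T)$, find the controls that attain
$V(\xi)=\inf_uJ(\xi;u)$.
\end{pro}

\begin{defn}
Problem \ref{pro} is \emph{solvable} if every $\xi\in L^2(\F_T)$ has an optimal
control. It is \emph{uniformly solvable} if there is $c$ such that, for all
$\tau\in(t,T]$ and $\xi\in L^2(\F_\tau)$, the functional $J_\tau(\xi;\cdot)$ has
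a minimizer with $\|u\|\le c\|\xi\|$.
\end{defn}

Put $F_i=(-S_i,\ B_i^\top):\R^{2n}\to\R^m$, and let $\pi_i=I-R_iR_i^\dagger$ be
the orthogonal projection onto $\ker R_i$.

\begin{ass}\label{ass:1}
All coefficients are deterministic, strongly measurable and bounded, and
$G_i,Q_i,N_i,R_i$ are self-adjoint.
\end{ass}

\begin{ass}\label{ass:2}
$\int_t^T|R_i^\dagger F_i|^2ds<\infty$ for $i=0,1$.
\end{ass}

Assumption \ref{ass:1} is in force throughout. Assumption \ref{ass:2} is not
used before Section 4. It holds whenever the nonzero eigenvalues of $R_i$ stay
away from zero. In particular it holds in \cite{TM,SWX,WZ}, and for all
constant coefficients.

\begin{lem}\label{lem:est}
Let $a_i$ be integrable and $c_i,d_i$ bounded deterministic coefficients on
$[t,T]$. Let $[r,\tau]\subset[t,T]$, let $f$ be progressive with
$[f]:=\int_r^\tau\|f(s)\|ds<\infty$, and let $h$ be predictable and square
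integrable. The equations
\[
dY=\Big[\sum_i(a_iY_i+c_iZ_i)+f\Big]ds+Z\,dM,\qquad
dX=\Big[\sum_ia_iX_i+f\Big]ds+\Big[\sum_id_iX_i+h\Big]dM
\]
have unique solutions for given $Y(\tau)\in L^2(\F_\tau)$ and
$X(r)\in L^2(\F_r)$. With $c$ independent of $r$ and $\tau$,
\[
\E\sup|Y|^2+\|Z\|^2\le c\big(\|Y(\tau)\|^2+[f]^2\big),\qquad
\E\sup|X|^2\le c\big(\|X(r)\|^2+[f]^2+\|h\|^2\big).
\]
\end{lem}

\begin{proof}
This is the usual fixed point argument, cf.\ \cite{BLP,TL}. By martingale
representation and Doob's inequality, the Picard maps are contractions on
intervals whose length and $\int(|a_0|+|a_1|)ds$ are small. Finitely many such
intervals cover $[t,T]$.
\end{proof}

Hence $J_\tau$ is a quadratic form in $(\xi,u)$, bounded uniformly in $\tau$.
Moreover,
\begin{equation}\label{eq:zeroext}
J_\tau(0;u)=J(0;u\mathbf 1_{[t,\tau]}).
\end{equation}
So uniform convexity, that is $J(0;u)\ge\delta\|u\|^2$ with $\delta>0$, implies
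uniform solvability.

\section{Necessary Conditions for the Existence of Optimal Controls}

With a trajectory we associate the equation and the process
\begin{align}
dX&=\sum_i(Q_iY_i-A_i^\top X_i+L_i^*Z_i+S_i^\top u_i)\,ds
+\sum_i(L_iY_i-C_i^*X_i+N_iZ_i+K_i^*u_i)\,dM,\label{eq:adj}\\
g&=\sum_i(R_iu_i+K_iZ_i-F_ip_i),\qquad\text{where }p=(Y,X).\label{eq:g}
\end{align}
The solution with $X_i(t)=G_iY_i(t)$ is the \emph{adjoint process}. If $g=0$ for
the adjoint process, the trajectory is an \emph{extremal}. The restriction of
an extremal to $[t,r]$ is again an extremal. Part (i) of the next lemma is
known in the Brownian case \cite{SWX,WZ}.

\begin{lem}\label{lem:green}
Let $(u,Y,Z)$ and $(u',Y',Z')$ be trajectories on $[t,\tau]$ with terminal
states $\xi,\xi'$, and let $X$ be any solution of \eqref{eq:adj}. The symmetric
bilinear form of $J_\tau$ is
\begin{equation}\label{eq:green}
J_\tau(\xi,u;\xi',u')=\E\ip{X(\tau)}{\xi'}+\E\int_t^\tau\ip g{u'}ds
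+\sum_i\E\ip{G_iY_i(t)-X_i(t)}{Y'_i(t)}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $u$ minimizes $J_\tau(\xi;\cdot)$ if and only if
$J_\tau(0;\cdot)\ge0$ and the trajectory is an extremal.
\item[(ii)] Any two extremals satisfy $\E\,\omega(p(s),p'(s))=0$ for all $s$.
\item[(iii)] If a minimizer exists for every $\xi\in L^2(\F_\tau)$, the one of
least norm is a bounded linear function of $\xi$, and
$J_\tau(\xi;u)\ge-c\|\xi\|^2$ for all $\xi,u$.
\end{enumerate}
\end{lem}

\begin{proof}
By It\^o's formula, $\frac d{ds}\E\ip X{Y'}$ equals the polarized running cost
in \eqref{eq:cost} minus $\E\ip g{u'}$. This gives \eqref{eq:green}. For the
adjoint process it follows that
\[
J_\tau(\xi;u+\eps u')=J_\tau(\xi;u)+2\eps\E\int_t^\tau\ip g{u'}ds
+\eps^2J_\tau(0;u'),
\]
which proves (i). Assertion (ii) is the symmetry of the bilinear form of $J_s$.
In (iii), the optimal pairs $(\xi,u)$ form a closed subspace by (i). The
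minimizer of least norm is the one orthogonal to all minimizers for $\xi=0$. It
is therefore linear in $\xi$ with closed graph, hence bounded. Evaluating
$J_\tau$ at it gives the lower bound.
\end{proof}

We now show that the component $Z$ of an extremal can be chosen freely.

\begin{lem}\label{lem:free}
Let Problem \ref{pro} be solvable. There are $r_0\in[t,T)$ and $c_0$ such that,
for every $r\in[r_0,T)$:
\begin{enumerate}
\item[(i)] every $y\in L^2(\F_r)$ is the value $Y(r)$ of an extremal on $[t,T]$;
\item[(ii)] for every $\bar Z\in M^2(r,T;H)$, every extremal on $[t,r]$ extends
to an extremal on $[t,T]$ with $Z=\bar Z$ on $[r,T]$ and
$\|u\mathbf 1_{[r,T]}\|\le c_0(\|Y(r)\|+\|\bar Z\|)$.
\end{enumerate}
If the problem is uniformly solvable, one can take $r_0=t$.
\end{lem}

\begin{proof}
Suppose that the least-norm minimizers of $J_\tau$ exist and satisfy
$\|u\|\le c\|\xi\|$. Using their trajectories, define a linear operator on
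$L^2(\F_\tau)$ by
\[
U\xi=Y(r)+\int_r^\tau Z\,dM .
\]
The difference $\xi-U\xi$ is the integral over $[r,\tau]$ of the drift in
\eqref{eq:state}, so $\|I-U\|\le c'\sqrt{\tau-r}$. Hence there is $\rho>0$,
depending only on $c$ and the coefficients, such that $U$ is invertible and
$\|U^{-1}\|\le2$ when $\tau-r\le\rho$. Taking
$\xi=U^{-1}(y+\int_r^\tau\bar Z\,dM)$ gives an extremal on $[t,\tau]$ with
\[
Y(r)=y,\qquad Z=\bar Z\ \text{ on }[r,\tau],\qquad
\|\xi\|\le2(\|y\|+\|\bar Z\|).
\]

If two extremals on $[t,r]$ have the same $Y(r)$, then by Lemma
\ref{lem:green}(ii) the difference of their values $X(r)$ is orthogonal to every
$y\in L^2(\F_r)$. So they have the same $X(r)$. A given extremal on $[t,r]$ can
therefore be joined at $r$ to the one just constructed.

With $\tau=T$ this proves the lemma for $r_0=\max\{t,T-\rho\}$. In the uniformly
solvable case $\rho$ does not depend on $\tau$, and at most $1+T/\rho$
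extensions lead from any $r$ to $T$.
\end{proof}

\begin{lem}\label{lem:test}
In the setting of Lemma \ref{lem:free}, let $\alpha,\beta,\gamma$ be bounded
deterministic functions on an open subinterval of $(r_0,T)$, with values in
$\R^{2n}$, $\R^m$ and $H$. Fix $i$, and suppose that on this interval every
extremal satisfies
\[
\ip\alpha{p_i}+\ip\beta{u_i}+\ip\gamma{Z_i}=0\quad\text{a.e., a.s.}
\]
Then $|\gamma|\le c_0|\beta|$ a.e.\ on the interval.
\end{lem}

\begin{proof}
Let $r$ be a Lebesgue point of $\gamma$ and $|\beta|^2$. Take an $i$-variable
$\zeta$ at time $r$ and a unit vector $h\in H$. Extend the zero extremal on
$[t,r]$ with $Z=\eps^{-1/2}\zeta h\mathbf 1_{(r,r+\eps]}$. Then $\|u\|\le c_0$,
and $\sup_s\|p(s)\|\le c$ by Lemma \ref{lem:est}. Multiply the identity by
$\eps^{-1/2}\zeta$, integrate over $(r,r+\eps]$ and take expectations:
\[
\Big|\frac1\eps\int_r^{r+\eps}\ip\gamma h\,ds\Big|
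\le c\sqrt\eps+c_0\Big(\frac1\eps\int_r^{r+\eps}|\beta|^2ds\Big)^{1/2}.
\]
Now let $\eps\to0$.
\end{proof}

Our first condition on the coefficients is
\begin{equation}\tag{C1}\label{C1}
R_i\ge0\ \text{ and }\ \ran K_i\subset\ran R_i\ \text{ a.e.},\qquad
R_i^\dagger K_i\ \text{ is essentially bounded}.
\end{equation}

\begin{thm}\label{thm:C1}
Condition \eqref{C1} holds if Problem \ref{pro} is uniformly solvable. It also
holds if the problem is solvable and the coefficients are constant.
\end{thm}

\begin{proof}
Let $x\in\R^m$, $r\in(t,T)$ and $u=\eps^{-1/2}\zeta x\mathbf 1_{(r,r+\eps]}$,
with $\zeta$ an $i$-variable at time $r$. For $\xi=0$ the state is
$O(\sqrt\eps)$ by Lemma \ref{lem:est}. Thus
\[
0\le J(0;u)=\frac1\eps\int_r^{r+\eps}\ip{R_ix}x\,ds+O(\sqrt\eps),
\]
and $R_i\ge0$ a.e. Next apply Lemma \ref{lem:test} to $\ip{g_i}x=0$ for rational
$x$. It gives $|K_i^*x|\le c_0|R_ix|$ for all $x$, a.e.\ on $(r_0,T)$. Hence
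$\ker R_i\subset\ker K_i^*$ and $|K_i^*R_i^\dagger x|\le c_0|x|$ there. In both
cases of the theorem this yields \eqref{C1} on $[t,T]$.
\end{proof}

\section{Stochastic Hamilton Systems, Riccati Equations and Representations of
Optimal Controls}

In Subsections 4.1 and 4.2 we assume Assumption \ref{ass:2} and \eqref{C1}.

\subsection{Stochastic Hamilton Systems}

Omitting the index $i$, define
\begin{align*}
\hat A&=A-BR^\dagger S,&\hat B&=BR^\dagger B^\top,&
\hat Q&=Q-S^\top R^\dagger S,\\
\hat C&=C-BR^\dagger K,&\hat L&=L-K^*R^\dagger S,&
\hat N&=N-K^*R^\dagger K.
\end{align*}
The first three are square integrable and the last three are bounded. For
$h\in H$ and $(y,x)\in\R^{2n}$, put
\[
\cA=\begin{pmatrix}\hat A&\hat B\\ \hat Q&-\hat A^\top\end{pmatrix},\quad
\cB=\begin{pmatrix}B\\S^\top\end{pmatrix},\quad
\cC h=\begin{pmatrix}\hat Ch\\ \hat L^*h\end{pmatrix},\quad
\cD\begin{pmatrix}y\\x\end{pmatrix}
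=\begin{pmatrix}0\\ \hat Ly-\hat C^*x\end{pmatrix},\quad
\cE h=\begin{pmatrix}h\\ \hat Nh\end{pmatrix}.
\]
The operators $\cD$ and $\cE$ take values in $L^2_\nu(\R^{2n})$. We also regard
$\cD$ as a $\hat\nu$-square-integrable matrix function. For $q=(y,x)$ one has
\begin{equation}\label{eq:omega}
\omega(\cA q,q')+\omega(q,\cA q')=0,\qquad
\omega(q,\cB w)=\ip{Fq}w,\qquad
\omega(q,\cC h)=\ip{\hat C^*x-\hat Ly}h.
\end{equation}
Let $\dot\Phi_i=\cA_i\Phi_i$ and $\Phi_i(t)=I$. By \eqref{eq:omega}, $\Phi_i(s)$
preserves $\omega$.

Let $\cW=\{w\in M^2(t,T;\R^m):R_iw_i=0,\ i=0,1\}$. By \eqref{C1}, the equation
$g=0$ is equivalent to
\begin{equation}\label{eq:stat}
\pi_iF_ip_i=0,\qquad u_i=R_i^\dagger(F_ip_i-K_iZ_i)+w_i\quad
\text{with }w\in\cW.
\end{equation}
Since $K_i^*w_i=0$, substituting this $u$ turns \eqref{eq:state} and
\eqref{eq:adj} into the stochastic Hamilton system
\begin{equation}\label{eq:ham}
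dp=\sum_i(\cA_ip_i+\cC_iZ_i+\cB_iw_i)\,ds+\sum_i(\cD_ip_i+\cE_iZ_i)\,dM.
\end{equation}
We read \eqref{eq:ham} as a forward equation with inputs $Z$ and $w$.

\begin{defn}
A family of subspaces $\cM_0(s),\cM_1(s)\subset\R^{2n}$, with $s$ in an
interval, is \emph{invariant} if $\Phi_i(s)^{-1}\cM_i(s)$ is nondecreasing in
$s$ and, for a.e.\ $s$,
\begin{equation}\label{eq:inv}
\cC_iH\subset\cM_i,\qquad \cD_i\cM_i+\cE_iH\subset L^2_\nu(\cM_0).
\end{equation}
It is \emph{compatible} if $\pi_iF_i\cM_i=\{0\}$ a.e.
\end{defn}

Write \eqref{eq:ham} for $\Phi_i^{-1}p_i$ and use Picard iteration. This shows
that, for an invariant family, $w=0$ and any $Z$,
\begin{equation}\label{eq:stay}
p_i(r)\in\cM_i(r)\ \text{ for }i=0,1\quad\Longrightarrow\quad
p_i(s)\in\cM_i(s)\ \text{ for }i=0,1,\ s\ge r.
\end{equation}

Fix an orthonormal basis $(h_k)$ of $H$, and consider the linear Lyapunov
equations
\begin{equation}\label{eq:lyap}
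\dot\Gamma_i=\cA_i\Gamma_i+\Gamma_i\cA_i^\top+U_i,\qquad
\Gamma_i(t)=\mathbf 1_{\{i\in\cI\}}
\begin{pmatrix}I&G_i\\G_i&G_i^2\end{pmatrix},
\end{equation}
where $U_1=\cC_1\cC_1^*$ and
\[
U_0=\cC_0\cC_0^*+\sum_{j=0,1}\int\Big[\cD_j\Gamma_j\cD_j^\top
+\sum_k2^{-k}(\cE_jh_k)(\cE_jh_k)^\top\Big]d\hat\nu .
\]
Note that $\ran\Gamma_i(t)=\gr G_i$ for $i\in\cI$. Our second condition is
\begin{equation}\tag{C2}\label{C2}
\ran(F_i\Gamma_i)\subset\ran R_i\quad\text{a.e.},\qquad i=0,1.
\end{equation}

\begin{lem}\label{lem:gamma}
The family $\ran\Gamma_i$ is invariant, and it is coisotropic for $s>t$. It is
contained in every invariant family on $[t,T)$ with
$\cM_i(t)\supset\ran\Gamma_i(t)$.
\end{lem}

\begin{proof}
We have
\[
\Phi_i^{-1}\Gamma_i\Phi_i^{-\top}(s)
=\Gamma_i(t)+\int_t^s\Phi_i^{-1}U_i\Phi_i^{-\top}dr .
\]
The Picard iterates starting from zero are nonnegative, and their ranges lie in
any family as in the statement. The same then holds for $\Gamma_i$, and
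$U_i\ge0$. So the range of the left side is nondecreasing and takes finitely many
values. On each interval where it is constant, the integrand vanishes a.e.\ on
its orthogonal complement. Thus $\ran U_i\subset\ran\Gamma_i$ a.e., which is
\eqref{eq:inv}.

The space $\ran\Gamma_1(s)$ contains the coisotropic space $\Phi_1(s)\gr G_1$.
For $i=0$, take a scalar unit vector $f\in L^2(\hat\nu)$. There is a symmetric
matrix $N^f(s)$ with
\begin{equation}\label{eq:Nf}
\int f\,\cE_0(fy)\,d\hat\nu=(y,N^fy),\qquad y\in\R^n.
\end{equation}
By \eqref{eq:inv}, $\ran\Gamma_0(s)\supset\gr N^f(s)$ for a.e.\ $s$. By
monotonicity, $\ran\Gamma_0(s)$ is coisotropic for every $s>t$.
\end{proof}

The next theorem is the main step in the proofs of necessity.

\begin{thm}\label{thm:span}
Let Problem \ref{pro} be solvable, and let $r_0$ be as in Lemma
\ref{lem:free}. Let $\cM_i(s)$ be the smallest subspace that contains $p_i(s)$
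a.s.\ for every extremal on $[t,T]$. This family is invariant and compatible on
$[r_0,T)$. For $s\in(r_0,T)$, the space $\cM_i(s)$ is coisotropic, and
$(y,x)\mapsto y$ maps it onto $\R^n$.
\end{thm}

\begin{proof}
The pairs $(\xi,u)$ of extremals form a separable Hilbert space. Let $p^k$
correspond to an orthonormal basis of it. Then $\cM_i(s)$ is the range of the
continuous matrix function
\[
\Upsilon_i(s)=\sum_k2^{-k}\E\big[p_i^k(s)p_i^k(s)^\top\big].
\]
Compatibility follows from \eqref{eq:stat}. By \eqref{eq:omega} it can be
written as
\begin{equation}\label{eq:Bker}
\cB_i\ker R_i\subset\cM_i^\omega\quad\text{a.e.}
\end{equation}

\emph{Step 1: coisotropy.} Let $s\in(r_0,T)$, and let $\zeta$ be an $i$-variable
at time $s$. For each $y\in\R^n$, Lemma \ref{lem:free}(i) gives an extremal with
$Y'(s)=\zeta y$. So $\cM_i(s)$ projects onto $\R^n$. Suppose now that
$q=(y,x)\in\cM_i(s)^\omega$. By Lemma \ref{lem:green}(ii), every extremal
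satisfies
\[
0=\E\,\omega\big(p(s),p'(s)-\zeta q\big)=-\E\ip{Y(s)}{X'(s)-\zeta x}.
\]
Since $Y(s)$ is arbitrary, $p'(s)=\zeta q$. Hence $q\in\cM_i(s)$.

\emph{Step 2: the dimension is nondecreasing.} Let $r\in(r_0,T)$. Each element
of $\cM_i(r)$ is a finite sum of vectors $\E[\zeta p_i(r)]$, with real
$\zeta\in L^2(\F_r)$ and extremals $p$. By Lemma \ref{lem:free}(ii), we may
assume that these extremals have $Z=0$ on $[r,T]$. Let $q(s)$, $s\ge r$, be the
corresponding sum of the vectors $\E[\zeta p_i(s)]$. By \eqref{eq:ham},
\eqref{eq:Bker} and Step 1, $q$ is absolutely continuous and
\begin{equation}\label{eq:q}
q(s)\in\cM_i(s),\qquad
\dot q-\cA_iq\in\cM_i^\omega\subset\cM_i\quad\text{a.e.}
\end{equation}
For two such curves, $\omega(q,q')$ is constant by \eqref{eq:omega}. Therefore
the rank of $\omega$ on $\cM_i(s)$ is nondecreasing. This rank is
$2\dim\cM_i(s)-2n$. So, apart from finitely many points, $(r_0,T)$ is a finite
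union of open intervals on which both dimensions are constant.

\emph{Step 3: $\tilde\cM_i:=\Phi_i^{-1}\cM_i$ is nondecreasing.} On one of these
intervals $\tilde\cM_i$ is continuous, because $\Upsilon_i$ is continuous with
constant rank. Given $r$ in the interval, continue a basis of $\cM_i(r)$ as in
Step 2. It remains a basis of $\cM_i(s)$ for $s$ slightly larger than $r$. Let
$\tilde q$ be the matrix of these vectors multiplied by $\Phi_i^{-1}$. By
\eqref{eq:q}, $\dot{\tilde q}=\tilde q\,a$ with the integrable matrix
$a=\tilde q^\dagger\dot{\tilde q}$, so $\ran\tilde q$ is constant. Thus
$\tilde\cM_i$ is continuous and locally constant to the right. It is therefore
constant on the interval.

At an exceptional point $r$, and at $r=r_0$, continuity of $\Upsilon_i$ shows
that $\tilde\cM_i(r)$ is contained in the value on each adjacent interval. If
$r>r_0$, it equals the value on the left by Step 2. This proves the claim.

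\emph{Step 4: the inclusions \eqref{eq:inv}.} On one of the intervals, take
$e\perp\tilde\cM_i$ and put $a=\Phi_i^{-\top}e$. Then $\ip a{p_i}\equiv0$ for
every extremal, so its drift and martingale part vanish. We have
$\dot a=-\cA_i^\top a$, and $\cB_iw_i\in\cM_i$ by \eqref{eq:Bker} and Step 1.
The drift is therefore $\ip a{\cC_iZ_i}$, and Lemma \ref{lem:test} gives
$a^\top\cC_i=0$ a.e.

For $i=0$, we split the martingale integrand into its mean and centered parts
and obtain
\[
a^\top(\cD_jp_j+\cE_jZ_j)=0\quad\text{in }L^2(\hat\nu),\qquad j=0,1.
\]
Pair this with a countable dense subset of $L^2(\hat\nu)$ and apply Lemma
\ref{lem:test}. It follows that $a^\top\cE_j=0$ a.e. Then $a^\top\cD_jp_j^k=0$
for all $k$, so $a^\top\cD_j$ vanishes on $\cM_j$ a.e. Letting $e$ run through a
basis gives \eqref{eq:inv}.
\end{proof}

We next describe the effect of the cost-free directions. For $w\in\cW$, let
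$p^w=(Y^w,X^w)$ and $(Z^w,\tilde Z^w)$ solve the linear MF-BSDE
\begin{equation}\label{eq:gauge}
dp^w=\sum_i(\cA_ip^w_i+\cC_iZ^w_i+\cB_iw_i)\,ds+(Z^w,\tilde Z^w)\,dM,\qquad
p^w(T)=0,
\end{equation}
and set
\begin{equation}\label{eq:uw}
u^w=w+\sum_iR_i^\dagger(F_ip_i^w-K_iZ_i^w).
\end{equation}
This control is square integrable by Assumption \ref{ass:2}. It does not depend
on $G_0,G_1$.

\begin{lem}\label{lem:gauge}
Let $\cM_i$ be an invariant and compatible family on $[t,T]$ that is
coisotropic for $s>t$. Then $p_i^w(s)\in\cM_i(s)^\omega$ for all $s$. For every
trajectory on $[t,T]$,
\begin{equation}\label{eq:shift}
J(\xi;u+u^w)=J(\xi;u)
+\sum_i\E\ip{G_iY_i^w(t)-X_i^w(t)}{2Y_i(t)+Y_i^w(t)}.
\end{equation}
The state corresponding to $(\xi,u+u^w)$ is $(Y+Y^w,Z+Z^w)$.
\end{lem}

\begin{proof}
Let $p$ solve \eqref{eq:ham} on $[r,T]$ with any $Z$ and with the terms
$\cB_iw_i$ omitted. It\^o's formula and \eqref{eq:omega} give
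\begin{equation}\label{eq:dual}
-\E\,\omega(p(r),p^w(r))=\sum_i\E\int_r^T\Big[\ip{F_ip_i}{w_i}
+\ip{Z_i}{\hat L_iY_i^w-\hat C_i^*X_i^w+\hat N_iZ_i^w-\tilde Z_i^w}\Big]ds.
\end{equation}
If $p_i(r)\in\cM_i(r)$ for $i=0,1$, then $\ip{F_ip_i}{w_i}=0$ by \eqref{eq:stay}
and compatibility. Taking $r=t$, $p(t)=0$ and arbitrary $Z$ identifies
$\tilde Z^w$, and shows that $p^w$ solves \eqref{eq:ham} with inputs $Z^w,w$.
Next take $Z=0$ and $p(r)=\zeta q$, with $q\in\cM_i(r)$ and any $i$-variable
$\zeta$ at time $r$. This shows that $p_i^w(r)\in\cM_i(r)^\omega$.

By coisotropy and compatibility, $\pi_iF_ip_i^w=0$ a.e. So \eqref{eq:stat}
holds. Hence $(u^w,Y^w,Z^w)$ is a trajectory with terminal state $0$, and $X^w$
solves \eqref{eq:adj} with $g=0$. Now \eqref{eq:shift} follows from
\eqref{eq:green}.
\end{proof}

\subsection{Derivation and Solvability of Riccati Equations}

We decouple \eqref{eq:ham} with $w=0$ as in \cite{LZ,LSX,TM}. To prevent a
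blow-up caused by indefinite weights, we first replace $X$ by $\chi=X-\kappa Y$,
with a constant $\kappa\ge0$. This amounts to subtracting $\kappa\|\xi\|^2$ from
the cost, and is a simple form of the equivalent costs used in \cite{SWX,WZ}.
The pair $(Y,\chi)$ satisfies a system of the same form, in which
$\hat A,\hat Q,\hat L,\hat N,G$ are replaced by
\begin{gather*}
A^\kappa=\hat A+\kappa\hat B,\qquad
Q^\kappa=\hat Q-\kappa(\hat A+\hat A^\top)-\kappa^2\hat B,\\
L^\kappa=\hat L-\kappa\hat C^*,\qquad N^\kappa=\hat N-\kappa I,\qquad
G^\kappa=G-\kappa I.
\end{gather*}
The relation $Y_i=\varphi_i-\Sigma_i\chi_i$ leads to the Riccati equations
\begin{equation}\label{eq:ric}
\dot\Sigma_i-A_i^\kappa\Sigma_i-\Sigma_i(A_i^\kappa)^\top
-\Sigma_iQ_i^\kappa\Sigma_i+\hat B_i+\Psi_i\Lambda_i\Sigma_0\Psi_i^*=0,
\qquad\Sigma_i(T)=0,
\end{equation}
where $\Psi_i=\hat C_i+\Sigma_i(L_i^\kappa)^*$ and
$\Lambda_i=(I+\Sigma_0N_i^\kappa)^{-1}$.

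A \emph{solution} is a pair of absolutely continuous symmetric matrix functions
on $[t,T]$ for which the $\Lambda_i$ exist and are essentially bounded. The
operators $\Lambda_i\Sigma_0$ are then self-adjoint. A solution is unique by
Gronwall's inequality. We call it \emph{regular} if $\Sigma_i\ge0$ and, for some
$\delta>0$,
\begin{equation}\label{eq:reg}
I+\Sigma_0^{1/2}N_i^\kappa\Sigma_0^{1/2}\ge\delta I\ \text{ a.e.}\ (i=0,1),
\qquad I+\Sigma_i(t)^{1/2}G_i^\kappa\Sigma_i(t)^{1/2}\ge\delta I\ \ (i\in\cI).
\end{equation}
Our third condition is
\begin{equation}\tag{C3}\label{C3}
\text{the equations \eqref{eq:ric} have a regular solution for some }\kappa\ge0.
\end{equation}

Given a solution, let $(\varphi,\beta)$ solve the MF-BSDE
\begin{equation}\label{eq:phi}
d\varphi=\sum_i\big[(A_i^\kappa+\Sigma_iQ_i^\kappa)\varphi_i
+\Psi_i\gamma_i\big]ds+\beta\,dM,\quad\varphi(T)=\xi,\qquad
\gamma_i:=\Lambda_i(\beta_i-\Sigma_0L_i^\kappa\varphi_i).
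\end{equation}
Then consider the linear forward equation
\begin{equation}\label{eq:chi}
\begin{gathered}
d\chi=\sum_i\big[Q_i^\kappa Y_i-(A_i^\kappa)^\top\chi_i
+(L_i^\kappa)^*Z_i\big]ds
+\sum_i\big[L_i^\kappa Y_i-\hat C_i^*\chi_i+N_i^\kappa Z_i\big]dM,\\
Y_i:=\varphi_i-\Sigma_i\chi_i,\qquad
Z_i:=\Lambda_i\Sigma_0\Psi_i^*\chi_i+\gamma_i.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:dec}
If $\chi$ solves \eqref{eq:chi} on $[r,T]$, then $p=(Y,\chi+\kappa Y)$ solves
\eqref{eq:ham} on $[r,T]$ with $w=0$, and $Y(T)=\xi$.
\end{lem}

\begin{proof}
Only the equation for $Y$ has to be checked. The $i$-th part of its martingale
integrand is
\[
\beta_i-\Sigma_0(L_i^\kappa\varphi_i-\Psi_i^*\chi_i+N_i^\kappa Z_i)
=\Lambda_i^{-1}Z_i-\Sigma_0N_i^\kappa Z_i=Z_i.
\]
By \eqref{eq:ric}, the drift of $Y_i$ is
\[
(A_i^\kappa+\Sigma_iQ_i^\kappa)Y_i+\hat B_i\chi_i+\Psi_iZ_i
-\Sigma_i\big(Q_i^\kappa Y_i+(L_i^\kappa)^*Z_i\big)
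=A_i^\kappa Y_i+\hat B_i\chi_i+\hat C_iZ_i.\qedhere
\]
\end{proof}

To study \eqref{C3} we use an auxiliary problem. Put
$b_i=B_i(R_i^\dagger)^{1/2}$ and $\sigma_i=(R_i^\dagger)^{1/2}S_i$. Let
$\hat J_\tau(\xi;v)$ be the cost obtained from \eqref{eq:state} and
\eqref{eq:cost} by the replacement
\[
(B,C,N,R,L,S,K)\ \longrightarrow\ (b,\hat C,\hat N,I,\hat L,\sigma,0).
\]
Since $b_i$ and $\sigma_i$ are square integrable, $\hat J_\tau$ is a bounded
quadratic form, and \eqref{eq:zeroext} and Lemma \ref{lem:green} remain valid
for it. The process \eqref{eq:g} becomes
$\hat g_i=v_i+\sigma_iY_i-b_i^\top X_i$. Because
\begin{equation}\label{eq:bsigma}
\hat A=A-b\sigma,\qquad\hat B=bb^\top,\qquad\hat Q=Q-\sigma^\top\sigma,
\end{equation}
the state and adjoint of the auxiliary problem solve \eqref{eq:ham} with
$\cB_iw_i$ replaced by $(b_i\hat g_i,\sigma_i^\top\hat g_i)$.

Direct substitution relates the two problems:
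\begin{equation}\label{eq:uv}
\text{if }\pi_iu_i=0\text{ and }v_i=R_i^{1/2}(u_i+R_i^\dagger K_iZ_i),
\text{ then the states agree and }J(\xi;u)=\hat J(\xi;v).
\end{equation}
Conversely, suppose that $v$ is supported on a set of times where both
$R_i^\dagger$ are bounded. Then
$u_i=(R_i^\dagger)^{1/2}v_i-R_i^\dagger K_iZ_i$ is square integrable, and
$J(\xi;u)=\hat J(\xi;v)-\sum_i\|\pi_iv_i\|^2$. Such $v$ are dense, so
\begin{equation}\label{eq:lower}
\inf_v\hat J(\xi;v)\ge V(\xi).
\end{equation}

In the Brownian case, Riccati conditions for (ii) below were obtained in
\cite{SWX,WZ}. The perturbation of the terminal value in the last step of the
proof goes back to \cite{LZ}.

\begin{thm}\label{thm:ric}
The following are equivalent:
\begin{enumerate}
\item[(i)] there is $c$ with $\hat J(\xi;v)\ge-c\|\xi\|^2$ for all $\xi,v$;
\item[(ii)] there is $\delta>0$ with $\hat J(0;v)\ge\delta\|v\|^2$ for all $v$;
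\item[(iii)] \eqref{eq:ric} has a regular solution for every sufficiently large
$\kappa$;
\item[(iv)] \eqref{C3} holds.
\end{enumerate}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). The form $\hat J(\xi;v)+c\|\xi\|^2$ is bounded and
nonnegative. Let $\xi=0$. The Cauchy--Schwarz inequality for this form and
\eqref{eq:green} give
\[
\|X(T)\|^2+\|\hat g\|^2\le c\hat J(0;v).
\]
Regard the equation for $p=(Y,X)$ as an MF-BSDE, in which $Z$ is the first half
of the martingale integrand. Its terminal value is $(0,X(T))$ and its source is
$\sum_i(b_i\hat g_i,\sigma_i^\top\hat g_i)$. Lemma \ref{lem:est} gives
$\E\sup|p|^2\le c\hat J(0;v)$. Since $v_i=\hat g_i-\sigma_iY_i+b_i^\top X_i$,
(ii) follows.

(ii)$\Rightarrow$(iii). We may assume $\delta\le1$. Take any $\kappa\ge0$ such
that
\begin{equation}\label{eq:kappa}
\hat J_s(y;0)\le\kappa\|y\|^2\qquad\text{for all }s\in[t,T],\ y\in L^2(\F_s),
\end{equation}
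where $\hat J_t$ consists of the initial term alone. For $\theta\in[0,1]$,
replace $(b,\sigma)$ by $(\theta b,\theta\sigma)$ in the auxiliary problem and
in \eqref{eq:bsigma}, and hence in \eqref{eq:ric}. The new cost satisfies
\[
\hat J^\theta(0;v)=\hat J(0;\theta v)+(1-\theta^2)\|v\|^2\ge\delta\|v\|^2.
\]
We claim that any solution of the resulting Riccati equations is regular, with
bounds on $\Sigma_i$ and $\Lambda_i$ independent of $\theta$.

Fix $s$ and $\eta\in L^2(\F_s)$. Solve \eqref{eq:chi} on $[s,T]$ with
$\varphi=0$, $\beta=0$ and $\chi(s)=\eta$, and put $X=\chi+\kappa Y$. Let
$v_i=\theta(b_i^\top X_i-\sigma_iY_i)$ on $[s,T]$, and $v=0$ on $[t,s)$. By
Lemma \ref{lem:dec}, the state for $(0,v)$ equals $Y$ on $[s,T]$. Its value at
$s$ is $y=-\sum_i\Sigma_i(s)\eta_i$. By It\^o's formula, as in
\eqref{eq:green}, the running cost over $[s,T]$ is $-\E\ip{X(s)}y$. Also
$\|y\|\le c\|v\|$ by Lemma \ref{lem:est}. Hence, with $\delta_1>0$ independent
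of $\theta$ and $s$,
\begin{equation}\label{eq:apriori}
\sum_i\E\ip{\Sigma_i(s)\eta_i}{\eta_i}-\kappa\|y\|^2+\hat J_s(y;0)
=\hat J^\theta(0;v)\ge\delta_1\|y\|^2.
\end{equation}

First take $\eta=\zeta x$, with $x\in\R^n$ and an $i$-variable $\zeta$ at time
$s$. By \eqref{eq:kappa} and continuity, $\Sigma_i\ge\delta_1\Sigma_i^2$ on
$[t,T]$. So $0\le\Sigma_i\le\delta_1^{-1}I$. For $s=t$ and $i\in\cI$, the same
choice gives
\begin{equation}\label{eq:apG}
\Sigma_i(t)+\Sigma_i(t)G_i^\kappa\Sigma_i(t)\ge\delta_1\Sigma_i(t)^2.
\end{equation}

Next take $s>t$ and $\eta=\eps^{-1/2}\zeta\int_{s-\eps}^sh\,dM$, with $h\in H$
and $\zeta$ an $i$-variable at time $s-\eps$. Then $\E\eta=0$, and
\[
y=\int_t^s\bar Z\,dM,\qquad
\bar Z=-\eps^{-1/2}\zeta\,\Sigma_0(s)h\,\mathbf 1_{(s-\eps,s]}.
\]
By Lemma \ref{lem:est}, the uncontrolled state on $[t,s]$ with terminal value
$y$ differs from $(\int_t^\cdot\bar Z\,dM,\bar Z)$ by $O(\sqrt\eps)$. Therefore
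\[
\hat J_s(y;0)=\frac1\eps\int_{s-\eps}^s
\ip{\hat N_i(r)\Sigma_0(s)h}{\Sigma_0(s)h}\,dr+O(\sqrt\eps).
\]
As $H$ is separable and $\hat N_i$ is bounded, almost every $s$ is a Lebesgue
point of $\ip{\hat N_ih'}{h'}$ for all $h'\in H$ at once. So
\eqref{eq:apriori} yields
\begin{equation}\label{eq:apN}
\Sigma_0+\Sigma_0N_i^\kappa\Sigma_0\ge\delta_1\Sigma_0^2\quad\text{a.e.}
\end{equation}
The left side is also at least $\Sigma_0-c\Sigma_0^2$. A convex combination of
the two bounds shows that it is at least
$\frac{\delta_1}{c+\delta_1}\Sigma_0$. This gives the first inequality in
\eqref{eq:reg}, and \eqref{eq:apG} gives the second in the same way. Finally,
\[
\Lambda_i=I-\Sigma_0^{1/2}\big(I+\Sigma_0^{1/2}N_i^\kappa\Sigma_0^{1/2}\big)^{-1}
\Sigma_0^{1/2}N_i^\kappa
\]
is bounded independently of $\theta$. The claim is proved.

By the claim, around any solution there is a tube of fixed radius in which the
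Riccati vector field is Lipschitz in $(\Sigma_0,\Sigma_1,\theta)$, with a fixed
integrable Lipschitz bound. By Gronwall's inequality there is a fixed $\rho>0$
such that solvability at $\theta$ implies solvability on
$[\theta,\theta+\rho]\cap[0,1]$. At $\theta=0$ we have the solution
$\Sigma_i=0$. So we reach $\theta=1$.

(iii)$\Rightarrow$(iv) is trivial.

(iv)$\Rightarrow$(i). For small $\eps>0$, the equations \eqref{eq:ric} with
terminal value $\eps I$ have a solution $\Sigma_i^\eps$, uniformly close to
$\Sigma_i$. Wherever $\Sigma_0^\eps>0$, \eqref{eq:reg} and the continuity of the
square root give $(\Sigma_0^\eps)^{-1}+N_i^\kappa>0$. The last two terms of
\eqref{eq:ric} are then nonnegative. Thus, on any interval $(r,T]$ where
$\Sigma_0^\eps>0$,
\[
\dot\Sigma_i^\eps\le a_i\Sigma_i^\eps+\Sigma_i^\eps a_i^\top,\qquad
a_i=A_i^\kappa+\tfrac12\Sigma_i^\eps Q_i^\kappa.
\]
It follows that $\Sigma_i^\eps\ge\eps\phi_i\phi_i^\top>0$ on $[r,T]$, where
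$\dot\phi_i=a_i\phi_i$ and $\phi_i(T)=I$. Hence $\Sigma_i^\eps>0$ on all of
$[t,T]$.

The inverses $P_i=(\Sigma_i^\eps)^{-1}$ satisfy $P_i(t)+G_i^\kappa>0$ for
$i\in\cI$, and
\[
\dot P_i+P_iA_i^\kappa+(A_i^\kappa)^\top P_i+Q_i^\kappa-P_i\hat B_iP_i
-\Theta_i^*(P_0+N_i^\kappa)\Theta_i=0,
\]
where $\Theta_i=(P_0+N_i^\kappa)^{-1}(L_i^\kappa+\hat C_i^*P_i)$. Apply It\^o's
formula to $\sum_i\ip{(P_i-\kappa I)Y_i}{Y_i}$ and complete the squares:
\begin{align*}
\hat J(\xi;v)+(\eps^{-1}-\kappa)\|\xi\|^2
=\sum_i\E\Big\{&\ip{(P_i(t)+G_i^\kappa)Y_i(t)}{Y_i(t)}
+\int_t^T\big|v_i+\sigma_iY_i+b_i^\top(P_i-\kappa I)Y_i\big|^2ds\\
&+\int_t^T\big|(P_0+N_i^\kappa)^{1/2}(Z_i+\Theta_iY_i)\big|^2ds\Big\}.
\end{align*}
The right side is nonnegative, because $Y_i(t)=0$ for $i\notin\cI$.
\end{proof}

\begin{rmk}\label{rmk:pos}
If $L_i=S_i=K_i=0$ and $G_i,Q_i,N_i\ge0$, then \eqref{C3} holds with
$\kappa=0$. Indeed, (ii) is clear. Inequality \eqref{eq:kappa} served only to
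prove $\Sigma_i\ge\delta_1\Sigma_i^2$. This now follows directly, since the
running cost over $[s,T]$ is at least $\|v\|^2$.
\end{rmk}

\subsection{Representations of Optimal Controls}

We can now prove our first main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Problem \ref{pro} is uniformly
solvable if and only if \eqref{C1}, \eqref{C2} and \eqref{C3} hold.

In that case, let $\Sigma_i$ be a regular solution of \eqref{eq:ric}, let
$(\varphi,\beta)$ solve \eqref{eq:phi}, and let $(\chi,Y,Z)$ solve
\eqref{eq:chi} with
\[
\chi(t)=\sum_{i\in\cI}G_i^\kappa\big(I+\Sigma_i(t)G_i^\kappa\big)^{-1}
\varphi_i(t).
\]
The optimal controls for $\xi$ are exactly the controls $u^*+u^w$, $w\in\cW$,
where $u^w$ is given by \eqref{eq:uw} and
\begin{equation}\label{eq:ustar}
u^*=\sum_iR_i^\dagger\big[B_i^\top(\chi_i+\kappa Y_i)-S_iY_i-K_iZ_i\big].
\end{equation}
The optimal control is unique if and only if $R_0$ and $R_1$ are invertible
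a.e. The value is
\[
V(\xi)=\kappa\|\xi\|^2+\E\ip{\chi(t)}{\varphi(t)}
+\sum_i\E\int_t^T\big[\ip{Q_i^\kappa\varphi_i}{\varphi_i}
+\ip{L_i^\kappa\varphi_i}{\beta_i}
+\ip{\gamma_i}{L_i^\kappa\varphi_i+N_i^\kappa\beta_i}\big]ds.
\]
\end{thm}

\begin{proof}
\emph{Necessity.} Theorem \ref{thm:C1} gives \eqref{C1}. Theorem
\ref{thm:span}, with $r_0=t$, gives an invariant compatible family on $[t,T)$.
By Lemma \ref{lem:free}(i) it satisfies $\cM_i(t)=\gr G_i$ for $i\in\cI$. So it
contains $\ran\Gamma_i$ by Lemma \ref{lem:gamma}, and \eqref{C2} follows.
Lemma \ref{lem:green}(iii), \eqref{eq:lower} and Theorem \ref{thm:ric} give
\eqref{C3}.

\emph{Sufficiency.} By Lemma \ref{lem:gamma} and \eqref{C2}, Lemma
\ref{lem:gauge} applies to $\cM_i=\ran\Gamma_i$. It gives
$X_i^w(t)=G_iY_i^w(t)$ for $i\in\cI$, and both sides vanish for $i\notin\cI$.
Hence
\begin{equation}\label{eq:invJ}
J(\xi;u+u^w)=J(\xi;u)\qquad\text{for all }\xi,u\text{ and }w\in\cW.
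\end{equation}
Given $u$, take $w=\sum_i\pi_iu_i$. Then \eqref{eq:uv} applies to $u-u^w$, so
$J(\xi;u)=\hat J(\xi;v)$ for the corresponding $v$. By Theorem
\ref{thm:ric}(ii) and \eqref{eq:zeroext}, $J_\tau(0;\cdot)\ge0$ for every
$\tau$.

For the same reasons, $\hat J_\tau(\xi;\cdot)$ has a unique minimizer $v^*$, and
$\|v^*\|\le c\|\xi\|$ with $c$ independent of $\tau$. Its state and adjoint
solve \eqref{eq:ham} with $w=0$ and $p_i(t)\in\ran\Gamma_i(t)$. By
\eqref{eq:stay} and \eqref{C2}, $\pi_iF_ip_i=0$. So
\[
u^*=\sum_iR_i^\dagger(F_ip_i-K_iZ_i)
\]
satisfies \eqref{eq:stat}. It minimizes $J_\tau(\xi;\cdot)$ by Lemma
\ref{lem:green}(i). Assumption \ref{ass:2}, \eqref{C1} and Lemma \ref{lem:est}
give $\|u^*\|\le c\|\xi\|$. The problem is uniformly solvable.

\emph{Representation.} Let $\tau=T$. The inverses in $\chi(t)$ exist by
\eqref{eq:reg}, and this initial value gives $\chi_i(t)=G_i^\kappa Y_i(t)$. By
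Lemma \ref{lem:dec}, $(Y,\chi+\kappa Y)$ is the state and adjoint of an extremal
of the auxiliary problem. This extremal must be the one of $v^*$, which proves
\eqref{eq:ustar}.

All controls $u^*+u^w$ are optimal by \eqref{eq:invJ}. Under \eqref{eq:uv},
$u^*$ corresponds to $v^*$, so $V(\xi)=\hat J(\xi;v^*)$. If $u$ is optimal and
$w=\sum_i\pi_iu_i$, then $u-u^w$ corresponds to a minimizer of
$\hat J(\xi;\cdot)$, that is, to $v^*$. Hence $u-u^w=u^*$. The map
$w\mapsto u^w$ is injective, and $\cW=\{0\}$ exactly when both $R_i$ are
invertible a.e.

Finally, \eqref{eq:green} gives
$V(\xi)=\kappa\|\xi\|^2+\E\ip{\chi(T)}{\varphi(T)}$. Apply It\^o's formula to
$\ip\chi\varphi$. The terms containing $\chi$ cancel, because
$\Lambda_i\Sigma_0(L_i^\kappa\varphi_i+N_i^\kappa\beta_i)+\gamma_i=\beta_i$. What
remains is the stated formula.
\end{proof}

\begin{rmk}
Take nonnegative weights, uniformly positive $R_i$ and no cross terms, as in
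\cite{TM}. Then \eqref{C1} and \eqref{C2} are trivial, and \eqref{C3} holds with
$\kappa=0$ by Remark \ref{rmk:pos}. The functions $\Sigma_0,\Sigma_1,-\chi$ play
the roles of $P,\Pi,k$ in \cite{TM}. So Theorem \ref{thm:main} contains the main
theorem of that paper, with the optimal control in the form
\[
u^*=-N_3^{-1}B^\top(k-\E k)-(N_3+\bar N_3)^{-1}(B+\bar B)^\top\E k.
\]
The same formula remains valid for $N_3(s)=|s-s_0|^{1/3}I$ and $\bar N_3=0$,
where $s_0\in[t,T]$, although this weight is not uniformly positive.
\end{rmk}

\subsection{Constant Coefficients}

Now let all coefficients be constant, so that Assumption \ref{ass:2} holds. A
solvable problem need not be uniformly solvable, because the cost-free controls
may be used to lower the initial cost. We show that this is the only
difference.

Under \eqref{C1}, let $(\cV_0,\cV_1)$ be the largest pair of subspaces of
$\R^{2n}$ such that
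\begin{equation}\label{eq:V}
\pi_iF_i\cV_i=\{0\},\qquad\cA_i\cV_i\subset\cV_i,\qquad
\cD_i\cV_i\subset L^2_\nu(\cV_0).
\end{equation}
It is reached in at most $4n$ steps by the recursion
\[
\cV_i^0=\ker(\pi_iF_i),\qquad
\cV_i^{k+1}=\{q\in\cV_i^k:\ \cA_iq\in\cV_i^k,\ \cD_iq\in L^2_\nu(\cV_0^k)\},
\]
a stochastic counterpart of the constraint algorithm in \cite{DI}. Let $\cG_i$
be the set of symmetric matrices $G'\le G_i$ with $\gr G'\subset\cV_i$. We
introduce the conditions
\begin{gather}
\cC_iH\subset\cV_i\quad\text{and}\quad\cE_iH\subset L^2_\nu(\cV_0),
\qquad i=0,1,\tag{D1}\label{D1}\\
\cG_i\ne\emptyset,\qquad i\in\cI.\tag{D2}\label{D2}
\end{gather}
Under \eqref{D1} the constant family $\cV_i$ is invariant and compatible. By
\eqref{eq:Nf}, $\cV_0$ then contains the graph of a symmetric matrix.

\begin{lem}\label{lem:ctrl}
Assume \eqref{C1}. Let $\lambda\in L^2(\F_t)$ satisfy $\lambda_i\in\cV_i^\omega$
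a.s. Then $p^w(t)=\lambda$ for the control $w\in\cW$ given by \eqref{eq:wexp}
below.
\end{lem}

\begin{proof}
Let $O_i(r)$, $r\ge0$, solve the linear equations
\[
\dot O_i=\cA_i^\top O_i+O_i\cA_i+\int\cD_i^\top O_0\cD_i\,d\hat\nu
+F_i^\top\pi_iF_i,\qquad O_i(0)=0.
\]
The derivatives $\dot O_i$ solve the homogeneous equations with nonnegative
initial values. So $\dot O_i\ge0$, by Picard iteration as in Lemma
\ref{lem:gamma}. Since $O_i$ is also analytic, $\ker O_i(r)$ is the same for all
$r>0$.

For $q$ in this kernel, $\ip{\dot O_iq}q=0$ gives $\pi_iF_iq=0$ and
$O_0\cD_iq=0$. Then $\dot O_iq=0$ gives $O_i\cA_iq=0$. So the kernels satisfy
\eqref{eq:V}, and $\ker O_i\subset\cV_i$.

Put $\bar O_i=O_i(T-t)$ and $\mathsf J(y,x)=(-x,y)$, so that
$\omega(q,q')=\ip q{\mathsf Jq'}$. Then
$\mathsf J\lambda_i\in\cV_i^\perp\subset\ran\bar O_i$. Let $\bar p$ solve
\eqref{eq:ham} with both inputs zero, and set
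\begin{equation}\label{eq:wexp}
\bar p_i(t)=-\bar O_i^\dagger\mathsf J\lambda_i,\qquad
w=\sum_i\pi_iF_i\bar p_i.
\end{equation}
Let $p$ be any solution of \eqref{eq:ham} with both inputs zero. Identity
\eqref{eq:dual}, which uses no assumption on $\cM_i$, and It\^o's formula for
$\sum_i\ip{O_i(T-s)p_i}{\bar p_i}$ give
\[
-\E\,\omega(p(t),p^w(t))=\sum_i\E\int_t^T\ip{F_ip_i}{\pi_iF_i\bar p_i}ds
=\sum_i\E\ip{p_i(t)}{\bar O_i\bar p_i(t)}=-\E\,\omega(p(t),\lambda).
\]
Since $p(t)\in L^2(\F_t)$ is arbitrary, $p^w(t)=\lambda$.
\end{proof}

The construction in the next proof is the shorting of a matrix, cf.\
\cite{And}.

\begin{lem}\label{lem:short}
Assume \eqref{C1} and \eqref{D1}, and suppose that $\cV_1$ contains the graph of
a symmetric matrix. Then \eqref{D2} holds if and only if
$\inf_{w\in\cW}J(\xi;u+u^w)>-\infty$ for all $\xi,u$. In that case $\cG_i$ has a
largest element $G_i^\flat$ for $i\in\cI$. The cost $J^\flat$, obtained by
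replacing $G_i$ with $G_i^\flat$ for $i\in\cI$, satisfies
\begin{equation}\label{eq:flat}
J^\flat(\xi;u)=\min_{w\in\cW}J(\xi;u+u^w).
\end{equation}
\end{lem}

\begin{proof}
Choose symmetric matrices $G_i^\circ$ with $\gr G_i^\circ\subset\cV_i$. Taking
$\omega$-complements, we see that
$\cV_i^\omega=\{(z,G_i^\circ z):z\in\cR_i\}$ for a subspace $\cR_i\subset\R^n$.
A symmetric $G'$ has its graph in $\cV_i$ exactly when $G'=G_i^\circ$ on
$\cR_i$.

Let $J^\circ$ be the cost with initial weights $G_i^\circ$, and put
$D_i=G_i-G_i^\circ$. By Lemma \ref{lem:gauge}, adding $u^w$ does not change
$J^\circ$. Hence
\[
J(\xi;u+u^w)=J^\circ(\xi;u)
+\sum_{i\in\cI}\E\ip{D_i(Y_i(t)+Y_i^w(t))}{Y_i(t)+Y_i^w(t)}.
\]
By Lemmas \ref{lem:gauge} and \ref{lem:ctrl}, $Y^w(t)$ ranges over all
$\eta\in L^2(\F_t)$ with $\eta_i\in\cR_i$. Also $Y(t)$ can be any element of
$L^2(\F_t)$, as one sees by solving \eqref{eq:state} forward with $u=0$ and
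$Z=0$. For $i\in\cI$ and $y\in\R^n$, put
\[
d_i(y)=\inf_{z\in\cR_i}\ip{D_i(y+z)}{y+z}.
\]

Suppose that the infimum over $w$ is always finite. Taking $Y(t)=\zeta y$ and
$Y^w(t)=\zeta z$, with an $i$-variable $\zeta$, shows that $d_i$ is finite.
Suppose instead that $G'\in\cG_i$. Then $G'-G_i^\circ$ vanishes on $\cR_i$ and
is at most $D_i$, so
\begin{equation}\label{eq:largest}
\ip{(G'-G_i^\circ)y}y\le d_i(y),
\end{equation}
and again $d_i$ is finite.

Conversely, let $d_i$ be finite for $i\in\cI$. The infimum is then attained at a
linear function $z=T_iy$. So $d_i(y)=\ip{D_i^\flat y}y$ with a symmetric
$D_i^\flat\le D_i$. This matrix vanishes on $\cR_i$, because $d_i$ is invariant
under translations by $\cR_i$. Thus $G_i^\flat=G_i^\circ+D_i^\flat$ belongs to
$\cG_i$, and it is the largest element by \eqref{eq:largest}. The minimum in
\eqref{eq:flat} is attained when $Y_i^w(t)=T_iY_i(t)$.
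\end{proof}

Our second main result is the following.

\begin{thm}\label{thm:const}
Let Assumption \ref{ass:1} hold with constant coefficients. Problem \ref{pro} is
solvable if and only if \eqref{C1}, \eqref{D1} and \eqref{D2} hold, and
\eqref{C3} holds with $G_i^\flat$ in place of $G_i$, $i\in\cI$.

In that case the problem with cost $J^\flat$ is uniformly solvable and has the
same value. Let $u^\flat$ and $Y^\flat$ be the control \eqref{eq:ustar} and its
state for that problem. The optimal controls of Problem \ref{pro} are exactly
the controls $u^\flat+u^w$, $w\in\cW$, with
\begin{equation}\label{eq:wcond}
(G_i-G_i^\flat)\big(Y_i^\flat(t)+Y_i^w(t)\big)=0,\qquad i\in\cI.
\end{equation}
One such $w$ is given by \eqref{eq:wexp} with
$\lambda=\sum_{i\in\cI}\big(T_iY_i^\flat(t),\,G_i^\flat T_iY_i^\flat(t)\big)$,
where $T_i$ is the matrix from the proof of Lemma \ref{lem:short}.
\end{thm}

\begin{proof}
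\emph{Necessity.} Theorem \ref{thm:C1} gives \eqref{C1}. Take the family of
Theorem \ref{thm:span}. Let $\cM_i'$ be the sum of the spaces $\cM_i(s)$ over
those $s\in(r_0,T)$ at which \eqref{eq:inv} and compatibility hold. For such $s$
and $q\in\cM_i(s)$, we have $e^{\eps\cA_i}q\in\cM_i'$ for almost every small
$\eps>0$. So $\cA_iq\in\cM_i'$. Hence $(\cM_0',\cM_1')$ satisfies \eqref{eq:V},
and $\cM_i'\subset\cV_i$. This proves \eqref{D1}. It also shows that $\cV_1$ is
coisotropic and projects onto $\R^n$.

Because $\cV_1$ projects onto $\R^n$, the space $\cV_1^\omega$ contains no
vector $(0,x)$ with $x\ne0$. It is therefore the graph of a linear map from a
subspace of $\R^n$ into $\R^n$. Since $\omega$ vanishes on $\cV_1^\omega$, this
map is symmetric on its domain, and it extends to a symmetric matrix $G^\circ$.
From $\cV_1^\omega\subset\gr G^\circ$ we get $\gr G^\circ\subset\cV_1$.

So Lemma \ref{lem:short} applies. Together with Lemma \ref{lem:green}(iii), it
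gives \eqref{D2} and $J^\flat(\xi;u)\ge-c\|\xi\|^2$. By \eqref{eq:lower} and
Theorem \ref{thm:ric}, condition \eqref{C3} holds for the weights $G_i^\flat$.

\emph{Sufficiency and representation.} The family $\cV_i$ is invariant and
compatible, and it contains $\gr G_i^\flat$ for $i\in\cI$. By Lemma
\ref{lem:gamma}, the problem with cost $J^\flat$ satisfies \eqref{C2}. By Theorem
\ref{thm:main} it is uniformly solvable, and its optimal controls are the
$u^\flat+u^w$. Moreover,
\[
J(\xi;u)=J^\flat(\xi;u)+\sum_{i\in\cI}\E\ip{(G_i-G_i^\flat)Y_i(t)}{Y_i(t)}
\ge J^\flat(\xi;u).
\]
By \eqref{eq:flat}, equality holds at $u^\flat+u^w$ for the $w$ named in the
theorem. So the two minima coincide. A control minimizes $J(\xi;\cdot)$ exactly
when it minimizes $J^\flat(\xi;\cdot)$ and the last sum vanishes, which is
\eqref{eq:wcond}.
\end{proof}

\begin{exa}
Let $n=m=1$, with constant coefficients and no cross terms. Take $R_0=1$ and
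$R_1=0$, so that the control cost is $\int_t^T\operatorname{Var}u\,ds$. Let
$B_1\ne0$ and $G_0,Q_0,N_0,N_1\ge0$, and let $G_1,Q_1$ be arbitrary. Then
$\cV_0=\R^2$. The space $\cV_1$ equals $\R\times\{0\}$ if $Q_1=0$, and $\{0\}$
otherwise.

By Theorem \ref{thm:const} and Remark \ref{rmk:pos}, the problem is solvable if
and only if $Q_1=0$ and $G_1\ge0$. In that case $G_1^\flat=0$. If $G_1>0$, then
\eqref{eq:wcond} reads $\E Y(t)=0$, and \eqref{C2} fails. The problem is then
solvable but not uniformly solvable.
\end{exa}

\begin{exa}
Let $n=2$, $m=1$, $dY^1=Y^2ds+Z^1dM$, $dY^2=u\,ds+Z^2dM$, and
\[
J(\xi;u)=\E\Big\{\alpha|Y^1(t)|^2
+\int_t^T\big(2Y^1Y^2+\rho|Z^1|^2\big)ds\Big\}.
\]
Here $\Sigma_i=0$ is a regular solution of \eqref{eq:ric} for all real
$\alpha,\rho$, and $\cV_i=\gr\diag(1,0)$. By Theorem \ref{thm:const}, the
problem is solvable if and only if $\rho=1$ and $\alpha\ge1$. On the other hand,
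It\^o's formula gives
\[
J(\xi;u)=\|\xi^1\|^2+(\alpha-1)\|Y^1(t)\|^2+(\rho-1)\|Z^1\|^2 .
\]
For $\rho>1$ and $\alpha\ge1$, the cost is thus convex and nonnegative and the
Riccati equations are regularly solvable. Nevertheless, some terminal state has
no optimal control.
\end{exa}

\end{document}
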